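# A sharpened representation theorem for warped-linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The Representation Theorem of Jain writes a warped-linear function with an $m\times n$ weight matrix as a maximum of at most $D_{m,n}$ linear functions, where $D_{m,n}$ is a Delannoy number. We study how many components are necessary and obtain three main results. (i) The Delannoy number can be replaced by an explicit bound that is smaller by a factor exponential in $\min(m,n)$. The new bound is asymptotically attained if $m=o(\sqrt n)$ or $n=o(\sqrt m)$, and it is exactly attained if $m=2$ or $n\le 3$. (ii) For large square matrices, the worst case lies between $4.28^n$ and $4.45^n$, whereas the Delannoy bound grows with base $3+2\sqrt2\approx5.83$. (iii) For inputs of a fixed sign pattern, the optimal bound is exactly $\binom{m+n-2}{m-1}$.

**Keywords** Time series · Dynamic time warping · Max-linear function · Linear regions

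## 1 Introduction

Linear models compare a weight vector and a time series position by position. Elastic linear classifiers [5] and the closely related warped-linear models [6,7] relax this comparison by choosing the best warping path through a weight matrix. The basic tool for their analysis is Jain's Representation Theorem [7, Theorems 1 and 2], which expresses a warped-linear function as a pointwise maximum with one linear component per warping path. The Matrix Complexity Lemma [7, Lemma 1] adds that these components are pairwise different for almost all weight matrices. Conversely, every max-linear function is warped-linear if one may restrict the set of admissible paths [6].

Different components need not be necessary, because a component may never exceed the maximum of the others. The results of [7] therefore leave the size of a smallest max-linear representation open.

Questions of this kind have been studied for other models. Optimal sequence alignments correspond to vertices of a Newton polytope [9], and linear regions of a maxout unit correspond to upper vertices of such a polytope [2]. Sharp region counts are known for maxout layers [8]. For planar graphs with $N$ vertices and edge weights that are linear in one parameter, the worst-case number of pieces of the shortest-path cost is $N^{\Theta(\log N)}$ [4]. We adopt from this literature the viewpoint of counting solutions that are uniquely optimal for some parameter. In our setting, each column of the grid has its own parameter, and we know of no earlier bound below the Delannoy number.

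The contributions are as follows:

1. *Sharpened Representation Theorem:* We prove an exponentially smaller bound on the number of components. It is asymptotically optimal, including the leading constant, both for long time series and for large elasticity.
2. *Rectified representation:* We give a representation in the positive and negative parts of the input whose number of components is optimal for all $m$ and $n$.
3. *Weight trick and decision boundaries:* We construct warped-linear functions that require exponentially many components, and classifiers whose negative class region has exponentially many facets.

## 2 Preliminaries

This section fixes the notation. Throughout, $m,n\ge2$, and we abbreviate $\mu=m-1$ and $\nu=n-1$. We write $[n]=\{1,\dots,n\}$ and $[a,b]=\{a,\dots,b\}$. The coefficient of $y^r$ in a power series $P$ is $[y^r]P$, and $P\preceq Q$ denotes coefficientwise inequality.

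### 2.1 Warping paths

A *warping path* in the grid $[m]\times[n]$ leads from cell $(1,1)$ to cell $(m,n)$ by horizontal steps $\mathsf H=(0,1)$, vertical steps $\mathsf V=(1,0)$, and diagonal steps $\mathsf D=(1,1)$. We identify a path with its word of steps. A *staircase* is a path without diagonal steps.

A path passes from column $j$ to column $j+1$ exactly once. We call this step its $j$th *crossing* $c_j$. A crossing that leaves row $s$ is either horizontal, written $h_s$, and enters row $s$, or diagonal, written $d_s$, and enters row $s+1$. The crossings determine the path.

A path consists of $\nu$ crossings and $n$ possibly empty vertical runs. Hence, the numbers of warping paths and of staircases are

$$D_{m,n}=[y^\mu]\frac{(1+y)^\nu}{(1-y)^n},\qquad B_{m,n}=[y^\mu]\frac1{(1-y)^n}=\binom{\mu+\nu}{\mu}.$$

The former is the Delannoy number $\sum_k\binom\mu k\binom\nu k2^k$ [1].

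### 2.2 Warped-linear and max-linear functions

For $W\in\mathbb R^{m\times n}$ and $x\in\mathbb R^n$, the *score* of a path $p$ is

$$s_p(W,x)=\sum_{(i,j)\in p}w_{ij}x_j=w_p^{\mathsf T}x .$$

The $j$th element of the *embedding* $w_p$ is the sum of the weights that $p$ visits in column $j$. The *warped product* is $W\otimes x=\max_p s_p(W,x)$, and paths attaining the maximum are *optimal*.

Let $\mathcal X=\{1\}\times\mathbb R^{n-1}$. The function $f_W(x)=W\otimes x$ on $\mathcal X$ is *warped-linear* of elasticity $m$. A function on $\mathcal X$ is *max-linear* of elasticity $k$ if it is the maximum of $k$ linear functions, called its *components*.

Let $\kappa(W)$ be the least elasticity of a max-linear function that equals $f_W$, and let

$$R_{m,n}=\max\{\kappa(W): W\in\mathbb R^{m\times n}\}.$$

In this notation, the Representation Theorem of [7] reads $R_{m,n}\le D_{m,n}$.

## 3 Minimal representations of warped-linear functions

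This section states the results and discusses their consequences. The proofs follow in Sect. 4.

### 3.1 A sharpened representation theorem

Define

$$U_{m,n}=[y^\mu]\ \frac1{(1-y)^2}\sum_{i=0}^{n-2}\binom{n-2}{i}\Big(\frac y{1-y}\Big)^{n-2-i}(1+y)^{\lceil i/2\rceil}. \tag{1}$$

**Theorem 1** (Sharpened Representation Theorem) *Every warped-linear function of elasticity $m$ on $\mathcal X$ has a max-linear representation with at most $U_{m,n}$ components. More precisely:*

1. *$R_{m,n}\le U_{m,n}\le(3/4)^{\min(\mu,\nu)/2}\,D_{m,n}$.*
2. *$(1-4\mu^2/\nu)\,(3/2)^\mu B_{m,n}\le R_{m,n}\le U_{m,n}\le(3/2)^\mu B_{m,n}$.*
3. *$B_{m,n}\le R_{m,n}\le U_{m,n}\le e^{\nu^2/\mu}B_{m,n}$.*
4. *$R_{n,n}\le(2+\sqrt6)^n<4.45^n$ for all $n$, and $R_{n,n}\ge4.28^n$ for all sufficiently large $n$.*
5. *$R_{m,n}=U_{m,n}$ if $m=2$ or $n\le3$. The values are*
$$R_{2,n}=\Big\lfloor\frac{3n-1}2\Big\rfloor,\qquad R_{m,2}=m,\qquad R_{m,3}=\frac{m^2+3m-2}2 .$$

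By Statements 2 and 3, the ratio $R_{m,n}/U_{m,n}$ tends to one if $m=o(\sqrt n)$ or $n=o(\sqrt m)$. In particular,

$$\lim_{n\to\infty}\frac{R_{m,n}}{D_{m,n}}=\Big(\frac34\Big)^{m-1},\qquad \lim_{m\to\infty}\frac{R_{m,n}}{D_{m,n}}=\Big(\frac12\Big)^{n-1}.$$

The lower bounds in Statements 2–4 come from a family of *regular* paths defined in Sect. 4.3. Table 1 compares their number $L_{m,n}$ with both upper bounds.

**Table 1** Bounds on $R_{n,n}$

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Lower bound $L_{n,n}$ | 2 | 6 | 22 | 84 | 326 | 1284 |
| Upper bound $U_{n,n}$ | 2 | 8 | 29 | 111 | 450 | 1841 |
| Upper bound $D_{n,n}$ of [7] | 3 | 13 | 63 | 321 | 1683 | 8989 |

### 3.2 A rectified representation

Once the signs of the input are fixed, the problem has an exact answer for all $m$ and $n$. Let $x^\pm=\max(\pm x,0)$, taken elementwise.

**Theorem 2** *For every $W\in\mathbb R^{m\times n}$, there are vectors $u_p,v_p\in\mathbb R^n$, indexed by the staircases $p$, such that*

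$$W\otimes x=\max_p\big(u_p^{\mathsf T}x^++v_p^{\mathsf T}x^-\big)\qquad\text{for all }x\in\mathbb R^n.$$

*In particular, $f_W$ is max-linear of elasticity $B_{m,n}$ on each closed orthant of $\mathcal X$. There is a matrix $W$ for which neither statement holds with fewer components.*

### 3.3 The weight trick

The weight trick of [7] is the observation that $mn$ shared weights encode $D_{m,n}$ different components. Theorem 1 shows that no weight matrix needs all of them. The necessary components form a vanishing fraction as $\min(m,n)$ grows. This is consistent with the Matrix Complexity Lemma, which also counts redundant components.

The saving is nevertheless exponential for suitable weights. The lower bounds of Theorem 1 rest on finitely many strict inequalities, so they hold on nonempty open sets of weight matrices. For large $n$, there is thus an open set of functions that can be evaluated in time $\mathcal O(n^2)$ but have no max-linear representation with fewer than $4.28^n$ components.

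### 3.4 Decision boundaries

The negative class region of $f_W$ is the polyhedron $\{x\in\mathcal X:f_W(x)\le0\}$. By Theorem 1, it has at most $U_{m,n}$ facets. The lower bounds in Statements 2–4 carry over to facets at the cost of one column.

**Corollary 1** *There is an $m\times(n+1)$ weight matrix whose negative class region has at least $L_{m,n}$ facets.*

## 4 Theoretical results

In this section, we reduce the problem to counting paths, prove an upper and a lower bound on that count, and derive the results of Sect. 3.

### 4.1 Exposed paths

A path is *exposed* at $x\in\mathcal X$ if it is the only optimal path of $W\otimes x$. Let $e(W)$ be the number of paths that are exposed at some point.

**Lemma 1** *If $k$ paths are exposed at points of an open set $\mathcal O\subseteq\mathcal X$, then every max-linear function that equals $f_W$ on $\mathcal O$ has at least $k$ components. Moreover, $R_{m,n}=\max_W e(W)$.*

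*Proof* If $p$ is exposed at $x\in\mathcal O$, then $f_W(z)=w_p^{\mathsf T}z$ near $x$. A neighborhood of $x$ cannot be covered by finitely many proper affine subspaces of $\mathcal X$. Hence, $w_p$ is the weight vector of a component in every representation on $\mathcal O$. Different exposed paths have different embeddings. This proves the first claim and shows $e(W)\le\kappa(W)$.

Conversely, consider the set of embeddings of $W$, and let $v_1,\dots,v_r$ be those members that are the strict maximizer within this set at some points $x^1,\dots,x^r\in\mathcal X$. Different vectors give pairwise different values on a dense subset of $\mathcal X$. By continuity, $f_W(x)=\max_l v_l^{\mathsf T}x$, so $\kappa(W)\le r$.

Equality of the embeddings of two different paths is a nontrivial linear condition on the weights. We can therefore choose $W'$ arbitrarily close to $W$ with pairwise different embeddings. Next, choose $z^l\in\mathcal X$ arbitrarily close to $x^l$ such that the scores $s_p(W',z^l)$ are pairwise different. For small perturbations, the unique optimal path of $W'\otimes z^l$ has embedding $v_l$ with respect to $W$. These $r$ paths are different, so $e(W')\ge r\ge\kappa(W)$. □

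### 4.2 The upper bound

Fix $W$ and a column $j$ with $1<j<n$. Suppose that the crossing $c_{j-1}$ of a path leaves row $s$ and that $c_j$ enters row $t$. Then $s\le t$, and the rows visited in column $j$ form a member of

$$\mathcal I(s,t)=\big\{[a,b]:a\in\{s,s+1\},\ b\in\{t-1,t\},\ a\le b\big\}.$$

This family has one member if $t=s$, three if $t=s+1$, and four otherwise. We call a member $I$ *extreme* in column $j$ if its sum $\sum_{i\in I}w_{ij}$ is strictly larger than the sums of all other members, or strictly smaller than all of them.

**Lemma 2** *An exposed path visits an extreme interval in every column $1<j<n$. Each family $\mathcal I(s,t)$ has at most two extreme members in a given column. If $t\ge s+2$, then two different extreme members differ in both endpoints.*

*Proof* Replacing the visited interval by another member of $\mathcal I(s,t)$ gives a warping path that is unchanged outside column $j$. The score changes by $x_j$ times the difference of the sums. This proves the first claim, and the second is immediate.

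For $t\ge s+2$, the four sums are $C+\alpha w_{sj}+\beta w_{tj}$ with a constant $C$ and $\alpha,\beta\in\{0,1\}$. A strict maximum at $(\alpha,\beta)$ is equivalent to a strict minimum at $(1-\alpha,1-\beta)$. □

We count the paths allowed by Lemma 2 with a transfer-matrix argument (see [3] for the general method). The argument bounds the contribution of a single crossing and, separately, the joint contribution of the two crossings that leave the same row.

**Proposition 1** *$e(W)\le U_{m,n}$ for every $W\in\mathbb R^{m\times n}$.*

*Proof* For $j\in[n-1]$, let $N_j(c)$ count the sequences of crossings $(c_j,\dots,c_{n-1})$ with $c_j=c$ that define a nonempty extreme interval in each of the columns $j+1,\dots,n-1$. We set $N_j(d_m)=0$, since this crossing does not exist.

For $r\ge0$, put $F_0(r)=1$ and $G_0(r)=\min(r+1,2)$. With the convention $F_k(-1)=0$, define

$$\begin{aligned}
F_{k+1}(r)&=G_k(r)+\sum_{0\le r'<r}F_k(r'),\\
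G_{k+1}(r)&=F_k(r)+F_k(r-1)+\sum_{0\le r'<r}G_k(r').
\end{aligned}\tag{2}$$

We show by induction on $k=n-1-j$ that

$$N_j(c)\le F_k(m-s)\ \text{ if $c$ enters row }s,\qquad N_j(h_s)+N_j(d_s)\le G_k(m-s).\tag{3}$$

This is clear for $k=0$. Assume (3) for some $j\ge2$, put $r=m-s$, and consider the crossing $c_{j-1}$. We sort its possible successors $c_j$ by the row $t$ that they enter.

*Case 1: $c_{j-1}=h_s$.* The successors with $t\le s+1$ are among $h_s,d_s,h_{s+1}$. For each $t\ge s+2$, Lemma 2 allows at most one successor, because the first endpoint of the interval is fixed. Hence,

$$N_{j-1}(h_s)\le N_j(h_s)+N_j(d_s)+\sum_{t=s+1}^mF_k(m-t)\le F_{k+1}(r).$$

*Case 2: $c_{j-1}=d_{s-1}$.* The interval belongs to $\mathcal I(s-1,t)$ and starts in row $s$. For $t=s$, the only possible successor is $h_s$. For each $t\ge s+1$, Lemma 2 allows at most one successor. Thus, the bound of Case 1 applies again.

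*Case 3: $c_{j-1}\in\{h_s,d_s\}$, counted jointly.* We sum over all extreme members of the families $\mathcal I(s,t)$.

- The value $t=s$ contributes $N_j(h_s)\le F_k(r)$.
- For $t=s+1$, the three intervals have successors $d_s,h_{s+1},h_{s+1}$, and at most two of the intervals are extreme. They contribute at most $N_j(h_{s+1})+F_k(r-1)$.
- Each $t\ge s+2$ contributes at most $N_j(d_{t-1})+N_j(h_t)$, because the last endpoints of two extreme intervals differ.

Regrouping the terms gives

$$N_{j-1}(h_s)+N_{j-1}(d_s)\le F_k(r)+F_k(r-1)+\sum_{t=s+1}^m\big(N_j(h_t)+N_j(d_t)\big)\le G_{k+1}(r).$$

This proves (3).

Now consider the first crossing. For $t\ge2$, replacing $c_1=d_{t-1}$ by $c_1=h_t$ changes the score by $w_{t1}$, because $x_1=1$. So at most one of these two crossings occurs as $c_1$ among all exposed paths. Only $h_1$ enters row 1. Therefore,

$$e(W)\le\sum_{r=0}^{\mu}F_{n-2}(r).\tag{4}$$

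It remains to solve (2). Let $\hat F_k,\hat G_k$ be the generating functions with respect to $r$, and let $q=y/(1-y)$. Then

$$\begin{pmatrix}\hat F_k\\ \hat G_k\end{pmatrix}=\frac1{1-y}\,(qI+J)^k\begin{pmatrix}1\\1+y\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1+y&0\end{pmatrix}.$$

Since $J^2=(1+y)I$, the first element of $J^i(1,1+y)^{\mathsf T}$ is $(1+y)^{\lceil i/2\rceil}$. The right-hand side of (4) is $[y^\mu]\big(\hat F_{n-2}/(1-y)\big)$, which equals (1) by the binomial theorem. □

### 4.3 The lower bound

A cell $(i,j)$ is *odd* or *even* according to the parity of $i+j$.

**Definition 1** A warping path is *regular* if each maximal run of diagonal steps connects odd cells, is immediately preceded by a horizontal step, and is either immediately followed by a horizontal step or ends the path. We denote the number of regular paths by $L_{m,n}$.

All staircases are regular. We expose all regular paths with a single matrix, the perturbed checkerboard

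$$w_{ij}=\gamma_{i+j}\exp(\eta^2ij),\qquad \gamma_k=\begin{cases}2&k\text{ even},\\1+\eta k^2&k\text{ odd}.\end{cases}\tag{5}$$

**Proposition 2** *For all sufficiently small $\eta>0$, every regular path is exposed for the matrix (5), and every staircase is exposed at a point with positive elements.*

The proof cuts paths into pieces. A *piece* on columns $j<j'$ is a warping path from $(1,j)$ to $(m,j')$ in the grid $[m]\times[j,j']$. It is *positively exposed* if it is the only optimal piece on these columns for some input $(x_j,\dots,x_{j'})$ with $x_j>0$ and $x_{j'}>0$. For a path $p$, let $p[j,j']$ be the piece with the same crossings $c_j,\dots,c_{j'-1}$ as $p$.

**Lemma 3** *Let $1=j_0<\dots<j_r=n$. If all pieces $p[j_{l-1},j_l]$ are positively exposed, then $p$ is exposed.*

*Proof* Rescale the exposing inputs successively by positive factors such that $x_1=1$ and consecutive inputs agree in their common column. This defines a point $x\in\mathcal X$.

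Suppose that a path $p'$ visits the rows $[a,b]$ in a common column. Its two adjacent pieces visit $[a,m]$ and $[1,b]$ there. Together, they cover the column once and $[a,b]$ once more. Hence, the scores of the pieces of $p'$ add up to

$$s_{p'}(W,x)+\sum_{l=1}^{r-1}x_{j_l}\sum_{i=1}^mw_{ij_l}.$$

The second term does not depend on $p'$. Every piece of $p$ is uniquely optimal, and every $p'\ne p$ differs from $p$ in some piece. So $p$ is exposed at $x$. □

**Lemma 4** *Suppose that the weights in columns $j$ and $j+1$ are positive and that $\rho_u=w_{u+1,j}/w_{u,j+1}$ is strictly decreasing in $u\in[m-1]$. Then each piece on these two columns with a horizontal crossing $h_t$ is positively exposed.*

*Proof* Take the input $(1,\xi)$ with $\xi>0$. The crossing $d_u$ is strictly worse than $h_u$, because it omits a positive term. Passing from $h_u$ to $h_{u+1}$ changes the score by $w_{u,j+1}(\rho_u-\xi)$. Choose $\xi$ smaller than $\rho_u$ for all $u<t$ and larger than $\rho_u$ for all $u\ge t$. □

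**Lemma 5** *Let $l\ge1$ and let $t+j+1$ be odd. For the matrix (5) with sufficiently small $\eta>0$, the piece on columns $j$ to $j'=j+l+2$ with crossings $h_t,d_t,\dots,d_{t+l-1},h_{t+l}$ is positively exposed.*

*Proof* Take the input

$$(\eta\alpha,-1,\dots,-1,\eta),\qquad\alpha=1+\tfrac43(l+1)(t+j+l+1).$$

The score of every piece on these columns has an expansion $S_0+\eta S_1+O(\eta^2)$. It suffices to show that the given piece is the unique lexicographic maximizer of $(S_0,S_1)$. Let $\bar w_{ij}$ be the weights at $\eta=0$. They equal 1 on odd cells and 2 on even cells.

Each of the $l+1$ inner columns contributes at most $-1$ to $S_0$, with equality exactly if the piece visits a single cell in that column and this cell is odd. Horizontal steps change parity. Thus, $S_0$ is maximal exactly if the inner cells are

$$(u+i,\ j+1+i),\qquad i=0,\dots,l,$$

for some $u\in[m-l]$ with $u\equiv t \pmod 2$. For such a piece,

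$$S_1=\alpha\sum_{i\le b}\bar w_{ij}+\sum_{i\ge a}\bar w_{ij'}-\sum_{i=0}^l(u+j+1+2i)^2,$$

where $b\in\{u-1,u\}$ and $a\in\{u+l,u+l+1\}$.

For fixed $u$, the unique best choice is $b=u$ and $a=u+l$, that is, both outer crossings are horizontal. With this choice, increasing $u$ by 2 increases the first sum by 3 and decreases the second by 3. Consequently, for constants $C,C'$ independent of $u$,

$$S_1=C+\tfrac32(\alpha-1)u-(l+1)(u+j+l+1)^2=C'-(l+1)(u-t)^2 .$$

The unique maximum is at $u=t$. □

*Proof of Proposition 2* Extend (5) to $n+1$ columns. Lemma 4 applies to all adjacent columns, because $\rho_u=\exp(\eta^2(j-u))$. Choose $\eta$ so small that Lemma 5 applies to each of the finitely many pieces of its type.

First, suppose that a regular path with $n$ or $n+1$ columns does not end with a diagonal step. The horizontal step before a diagonal run leads from an even to an odd cell, and the one after the run leads from an odd to an even cell. So no horizontal step serves two runs. The crossings therefore split into consecutive groups as in Lemma 5 and single horizontal crossings as in Lemma 4. By Lemma 3, the path is exposed. For a staircase, only Lemma 4 is used, and the resulting input is positive.

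Now suppose that a regular path $p$ with $n$ columns ends with a diagonal step. The extension $p\mathsf H$ is regular, so it is exposed at some $(x_1,\dots,x_{n+1})$. Appending $\mathsf H$ adds the same term $w_{m,n+1}x_{n+1}$ to the score of every path in $[m]\times[n]$. Hence, $p$ is exposed at $(x_1,\dots,x_n)$. □

### 4.4 Proof of Theorem 1

Lemma 1 and Propositions 1 and 2 give

$$B_{m,n}\le L_{m,n}\le R_{m,n}\le U_{m,n}.$$

To estimate $L_{m,n}$, we use the *blocks* $\mathsf{HV}$, $\mathsf{VH}$, $\mathsf{VV}$, and $\mathsf{HD}^l\mathsf H$ with $l\ge0$. Each block leads from even cells to even cells, so concatenations of blocks that start in $(1,1)$ are regular. No block is a prefix of another, so different sequences of blocks give different words.

*Statement 1.* Let $P_l=(1+y)^l(1-y)^{-n}$ and $A_l(r)=[y^r]P_l$. In (1), we have $\lceil i/2\rceil\le\lfloor\nu/2\rfloor$. Using $1+y/(1-y)=1/(1-y)$, we obtain

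$$U_{m,n}\le A_{\lfloor\nu/2\rfloor}(\mu),\qquad D_{m,n}=A_\nu(\mu).\tag{6}$$

Differentiation shows $(1-y)P_l'\preceq(n+l)P_l$. Comparing the coefficients of $y^{\mu-1}$ gives $\mu A_l(\mu)\le(\mu+\nu+l)A_l(\mu-1)$. With $k=\min(\mu,\nu)$, it follows for $0\le l\le\nu$ that

$$\frac{A_{l+1}(\mu)}{A_l(\mu)}=1+\frac{A_l(\mu-1)}{A_l(\mu)}\ge1+\frac{\mu}{\mu+2\nu}\ge1+\frac k{3\nu}\ge\Big(\frac43\Big)^{k/\nu}.$$

The last step uses convexity of $z\mapsto(4/3)^z$ on the unit interval. We multiply these inequalities for $l=\lfloor\nu/2\rfloor,\dots,\nu-1$. There are at least $\nu/2$ of them, so $D_{m,n}\ge(4/3)^{k/2}U_{m,n}$.

*Statement 2.* From (6) and $1+y\preceq(1-y)^{-1}$, we get

$$U_{m,n}\le\prod_{i=1}^\mu\frac{\nu+\lfloor\nu/2\rfloor+i}{i}\le\Big(\frac32\Big)^\mu B_{m,n}.$$

The lower bound is trivial unless $\nu\ge4\mu$. In that case, let $K=\lfloor(\nu-\mu)/2\rfloor\ge\mu$. Concatenate $K$ blocks, of which $\mu$ are taken from $\{\mathsf{HV},\mathsf{VH},\mathsf{HDH}\}$ and the others are $\mathsf{HH}$. The word advances by $\mu$ rows and by at most $2K+\mu\le\nu$ columns. Appending horizontal steps completes it to a regular path, and different choices give different paths.

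Since $K-\mu+1\ge(\nu-3\mu)/2$ and $B_{m,n}\le(\mu+\nu)^\mu/\mu!$, Bernoulli's inequality yields

$$L_{m,n}\ge3^\mu\binom K\mu\ge\Big(\frac32\Big)^\mu\Big(\frac{\nu-3\mu}{\nu+\mu}\Big)^\mu B_{m,n}\ge\Big(1-\frac{4\mu^2}\nu\Big)\Big(\frac32\Big)^\mu B_{m,n}.$$

*Statement 3.* Replacing $\lceil i/2\rceil$ by $i$ in (1) gives

$$U_{m,n}\le[y^\mu]\frac1{(1-y)^2}\Big(\frac1{1-y}+y\Big)^{\nu-1}=\sum_{i=0}^{\nu-1}\binom{\nu-1}i[y^{\mu-i}](1-y)^{-(\nu+1-i)}.$$

The last coefficient is at most $\binom{\mu+\nu-i}{\mu}\le(\nu/\mu)^iB_{m,n}$. Thus, $U_{m,n}\le(1+\nu/\mu)^{\nu-1}B_{m,n}\le e^{\nu^2/\mu}B_{m,n}$.

*Statement 4.* The series in (1) has nonnegative coefficients. We evaluate it at $y=1/2$ and use $(3/2)^{\lceil i/2\rceil}\le\sigma^{i+1}$ with $\sigma=\sqrt{3/2}$. This gives

$$U_{n,n}\le2^{n-1}\cdot4\sigma(1+\sigma)^{n-2}=8\sigma(2+\sqrt6)^{n-2}\le(2+\sqrt6)^n.$$

For the lower bound, let $g_r$ count the block sequences that lead from $(1,1)$ to $(r+1,r+1)$. Then $L_{n,n}\ge g_{n-1}$. The blocks $\mathsf{HD}^l\mathsf H$ increase $j-i$ by 2, the block $\mathsf{VV}$ decreases it by 2, and the other two blocks preserve it. So a sequence ends on the main diagonal exactly if it has the same number $k$ of blocks of the first two kinds.

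Half the increase of $i+j$ is $l+1$ for $\mathsf{HD}^l\mathsf H$ and 1 for the remaining blocks. Therefore,

$$\sum_{r\ge0}g_rz^r=\sum_{k\ge0}\binom{2k}k\Big(\frac{z^2}{1-z}\Big)^k\frac1{(1-2z)^{2k+1}} .$$

For $0<z<1/2$, this series diverges if $4z^2>(1-z)(1-2z)^2$. With $z=1/\rho$, the condition reads $4\rho>(\rho-1)(\rho-2)^2$. It holds for $\rho=4.284$, where the two sides are $17.136$ and $17.131\ldots$ Hence, $\limsup_r g_r^{1/r}\ge4.284$.

We have $g_r\ge1$, and concatenation shows $g_{r+s}\ge g_rg_s$. By Fekete's lemma, $g_r^{1/r}$ converges. It follows that $L_{n,n}\ge4.28^n$ for all large $n$.

*Statement 5.* Formula (1) gives

$$U_{m,2}=m,\qquad U_{2,n}=n+\lfloor\nu/2\rfloor,\qquad U_{m,3}=B_{m,3}+\mu,$$

which are the stated values. For $n=2$, we have $B_{m,2}=m$. For $m=2$, the regular paths are the $n$ staircases and the $\lfloor\nu/2\rfloor$ paths whose diagonal step starts in an even column.

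For $n=3$, take $w_{ij}=j^i$. All $B_{m,3}$ staircases are exposed by Lemmas 3 and 4. For $t\in[\mu]$, consider $x=(1,-\beta,-\delta)$ with $\beta=3\cdot2^{-t-1}$. At $\delta=0$, a path that leaves column 1 in row $u$ has score at most $u-\beta2^u$, with equality exactly if it visits only row $u$ in column 2. The increments $1-\beta2^u$ of this bound are positive for $u<t$ and negative for $u\ge t$. So the optimal paths have crossings $(h_t,h_t)$ or $(h_t,d_t)$. For small $\delta>0$, only the second remains optimal. This gives $\mu$ further exposed paths. □

### 4.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2* A *corner* of a staircase is a cell that is entered horizontally and left vertically. Deleting a corner replaces $\mathsf{HV}$ by $\mathsf D$. Different corners share no step, so deleting any set of corners gives a warping path. Every warping path arises in this way, as we see by replacing each $\mathsf D$ by $\mathsf{HV}$.

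Let $\mathcal C_p$ be the set of corners of a staircase $p$. Optimizing over the deleted corners yields

$$W\otimes x=\max_{p\text{ staircase}}\Big(\sum_{(i,j)\in p\setminus\mathcal C_p}w_{ij}x_j+\sum_{(i,j)\in\mathcal C_p}\max(w_{ij}x_j,0)\Big).$$

The identities $x_j=x_j^+-x_j^-$ and $\max(w_{ij}x_j,0)=w_{ij}^+x_j^++w_{ij}^-x_j^-$ give the vectors $u_p$ and $v_p$. On a closed orthant, $x^+$ and $x^-$ are linear in $x$.

For the matrix (5), Proposition 2 and Lemma 1 show that $B_{m,n}$ components are already necessary on the open positive orthant of $\mathcal X$. This proves both optimality claims. □

*Proof of Corollary 1* Take $W$ from Proposition 2 and fix an exposing point for each regular path. Increasing $w_{11}$ adds the same amount to all scores. We may therefore assume that $W\otimes x>0$ at these points. After scaling by positive factors, each regular path $p$ is uniquely optimal at a point $z^p\in\mathbb R^n$ with $z_1^p>0$ and $W\otimes z^p=1$.

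Let $\widetilde W$ arise from $W$ by prepending the column $(-1,0,\dots,0)^{\mathsf T}$. This column contributes $-1$ to every score. If $z_1>0$, an optimal path enters the next column in row 1, because the weights of that column are positive. Thus, $\widetilde W\otimes(1,z)=W\otimes z-1$ whenever $z_1>0$.

Near $z^p$, the negative class region therefore coincides with the half-space $\{z:w_p^{\mathsf T}z\le1\}$, and $z^p$ lies on its boundary. These half-spaces are pairwise different, so they define $L_{m,n}$ different facets. □

## 5 Conclusion

The Delannoy bound of the Representation Theorem exceeds the size of a minimal max-linear representation by a factor exponential in $\min(m,n)$. The bound $U_{m,n}$ that replaces it is asymptotically optimal for long time series and for large elasticity. For inputs of a fixed sign pattern, the optimal bound is the number of staircases. A single perturbed checkerboard matrix provides the matching lower bounds in all three cases.

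Two questions remain open. The first is the exact value of $R_{m,n}$ for general $m$ and $n$. For square matrices, we have only located its exponential growth between the bases $4.28$ and $4.45$. The second is the size of $\kappa(W)$ for random or trained weights, for which our results give upper bounds only.
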